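# Above the Phase Transition, Inference on the First Gaussian Principal Component Reduces to the Sequence Model, Even with Two Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions the first sample eigenvector can lie on a cone around its population counterpart $u$, or be asymptotically orthogonal to it. We determine what can still be learned about $u$ from $n\ge2$ Gaussian observations in $\mathbb R^d$ whose covariance is unknown apart from a bound $\lambda_2/\lambda_1\le\rho$. Every Hilbert-valued function of $\pm u$, over every parameter set, has the same minimax accuracy as in the Gaussian sequence model with noise variance $\rho/n$ and amplitude known up to a factor of two. The comparison holds up to constants in the noise level, the error and the failure probability. It requires $1/\rho$ to exceed the Baik–Ben Arous–Péché threshold by a fixed margin. It also requires a side condition, which holds when $n\gg\log^2 d$, and for fixed $n$ when $1/\rho=d^\alpha$ with $\alpha>1/2$. Examples show that it fails below the threshold and for $n=1$. The proof uses a complex-valued principal component whose imaginary part cancels the unknown noise. As an application, for fixed $n\ge2$ and $k\ge3$, the $k$th moment of bounded standardized loadings is uniformly consistently estimable, up to sign, exactly when $\alpha>1-1/k$.

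*Key words:* functional estimation, Gaussian sequence model, HDLSS, PCA, Segal–Bargmann transform.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, with eigenvectors $u=u_1,u_2,\dots,u_d$.

The angle between $u$ and the first sample eigenvector $\hat u_1$ is well understood. Consider the high dimension, low sample size (HDLSS) limit, with $n$ fixed, $\lambda_1=d^\alpha$ and the other eigenvalues equal to one. The angle tends to $0$ for $\alpha>1$ and to $90$ degrees for $\alpha<1$ (Jung and Marron, 2009). Shen, Shen, Zhu and Marron (2016) showed that $\hat u_1$ settles on a cone around $u$ when $d/(n\lambda_1)$ has a positive finite limit. Section S1 of their supplement notes that consistency for $\alpha>1$ holds even with one observation. It defends so strong a spike on the ground that PCA returns either structure or noise, and in practice often returns structure.

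The angle concerns all $d$ loadings at once. An analyst may instead ask how much weight a group of variables carries, which loadings are nonzero, or how the loadings are distributed. The natural benchmark for such questions is the Gaussian sequence model

$$y=a\,u+\nu g,\qquad g\sim N(0,I_d),\qquad a\in[1/2,2]\ \text{unknown},\qquad \nu\ \text{known}.\tag{1.1}$$

PCA is harder than (1.1) in two ways. The scores are unobserved, and the noise covariance has of order $d^2$ unknown entries. We show that, above the phase transition and under a mild side condition, these difficulties cost only constant factors. This holds for every Hilbert-valued target and every $n\ge2$, whether or not $\hat u_1$ is consistent.

The closest earlier reduction is that of Cai, Ma and Wu (2013), who turn sparse PCA into a regression problem by adding and subtracting artificial noise. That device needs the noise covariance to be known. For white noise, Zhong, Su and Fan (2022) and Montanari and Wu (2022) relate Bayes and empirical Bayes estimation of loadings to Gaussian denoising.

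Particular functionals have also been studied. Linear functionals of eigenvectors were treated by Mestre (2008), Koltchinskii, Löffler and Nickl (2020), Li et al. (2021) and, for fixed $n$, Goldberg, Papanicolaou and Shkolnik (2022). General smooth functionals were treated by Koltchinskii (2022) and Chang and Kuchibhotla (2026), with effective dimension small relative to $n$. Here the target need not be smooth, and the effective dimension may far exceed $n$.

Two of our tools are classical. Imaginary noise was used to remove bias by Stefanski (1989) and Stefanski, Novick and Devanarayan (2005). The isometry between Gaussian $L^2$ space and a space of entire functions is the Segal–Bargmann transform (Bargmann, 1961). We show how to extract suitable imaginary noise from the remaining sample components, and we bound its effect in all polynomial degrees at once.

Our results concern Gaussian data and the first eigenvector. They compare risks up to constants and do not assert equivalence in Le Cam's sense. The remaining sections are arranged as follows.

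- Section 2 explains the case $n=2$ and defines the complex principal component.
- Section 3 states the three main theorems.
- Sections 4 and 5 give consequences and counterexamples, for growing and for fixed sample size.
- Section 6 proves the main theorems, with the lemmas proved in Section 6.4.
- Section 7 proves the results of Sections 4 and 5.

## 2 The Case of Two Observations

For complex vectors, $x^Ty=\sum_l x_ly_l$ involves no conjugation, and $|x|$ is the usual norm. We write $\zeta\sim CN(0,\Omega)$ if $\zeta=\Omega^{1/2}(g+ig')/\sqrt2$ with $g,g'$ independent and standard normal.

Suppose for motivation that $n=2$ and that the two scores $u^TX_1,u^TX_2$ are known. Rotating and rescaling the observations gives $y_1=u+g_1$ and $y_2=g_2$, where $g_1,g_2$ are independent Gaussian vectors with the same unknown covariance. The law of $g_1+ig_2$ is invariant under multiplication by unit complex numbers. Hence $E\,F(y_1+iy_2)=F(u)$ for every polynomial $F$, whatever that covariance is. One copy of the noise is too little to estimate its covariance, but enough to cancel it.

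For unknown scores and general $n\ge2$, put $X=[X_1,\dots,X_n]$. Let $\hat\lambda_1>\hat\lambda_2\ge\dots\ge\hat\lambda_n\ge0$ be the eigenvalues of the dual matrix $n^{-1}X^TX$, and let $\hat u_j$ be the corresponding sample eigenvectors, with $\hat u_j=0$ when $\hat\lambda_j=0$. Draw independent standard normal variables $\epsilon_2,\dots,\epsilon_n$, and set $b_j=\epsilon_j/(\hat\lambda_1-\hat\lambda_j)$. The *complex principal component* is

$$\tilde u=\frac{\big(\sum_{j=2}^n b_j^2\big)^{1/2}\hat\lambda_1^{1/2}\hat u_1+i\sum_{j=2}^n b_j\hat\lambda_j^{1/2}\hat u_j}{\big(\sum_{j=2}^n b_j\epsilon_j\big)^{1/2}}.\tag{2.1}$$

It has no tuning parameter and satisfies $\tilde u^T\tilde u=1$. For $n=2$,

$$\tilde u=\frac{\hat\lambda_1^{1/2}\hat u_1\pm i\hat\lambda_2^{1/2}\hat u_2}{(\hat\lambda_1-\hat\lambda_2)^{1/2}}.$$

We use the sign convention $\hat u_1^Tu\ge0$. The opposite sign replaces $\tilde u$ by minus its complex conjugate.

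## 3 Main Results

Put $\rho_j=\lambda_j/\lambda_1$ and

$$C=\frac1n\sum_{j=2}^d\rho_ju_ju_j^T,\qquad \tau=\operatorname{tr}C,\qquad \eta=(\operatorname{tr}C^2)^{1/2}.$$

Here $\tau$ plays the role of the ratio $d/(n\lambda_1)$ that determines the cone, and we allow it to diverge. For $\delta\in(0,1)$, our basic assumption is

$\mathcal A1$. $\quad n\ge2$, $\quad\rho_2\le1-\delta$, and $\displaystyle\quad\frac1n\sum_{j=2}^d\frac{\rho_j^2}{(1-\rho_j)^2}\le1-\delta$.

Apart from the margin $\delta$, this is the condition for $\lambda_1$ to produce an outlying sample eigenvalue (Baik, Ben Arous and Péché, 2005; Paul, 2007; Bai and Yao, 2012). It implies $\eta\le n^{-1/2}$.

Throughout, $\mathbb H$ is a real separable Hilbert space, and entire functions may take values in its complexification.

### 3.1 Entire functions of the eigenvector

**Theorem 3.1.** *For $\delta,p\in(0,1)$ there is a constant $M=M(\delta,p)\ge1$ with the following property. Under Assumption $\mathcal A1$ and $\eta\le1/(2M)$, there is an event $G$ with $P(G)\ge1-p$ on which*

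$$\tilde u=\hat a\,(u+w),\qquad |\hat a-1|\le M\eta,$$

*and such that every entire function $F$ on $\mathbb C^d$ satisfies*

$$E\big[|F(u+w)-F(u)|^2;G\big]\le E|F(u+\zeta)-F(u)|^2,\qquad \zeta\sim CN(0,MC).\tag{3.1}$$

**Remark 3.1.** The condition on $\eta$ is automatic for $n\ge4M^2$. For small $n$ it excludes a second spike comparable to the first. Gurdogan and Shkolnik (2026) describe an obstruction to recovering individual eigenvectors in that situation.

### 3.2 Transfer of estimators

For a constant $A$, we assume

$\mathcal A2$. A number $\sigma>0$ with $\rho_2/n\le\sigma^2$ is known, and $\eta\log(2+d\sigma^2)\le1/A$.

Let $T:\mathbb R^d\to\mathbb H$ be any estimator designed for (1.1) with $\nu=A\sigma$. Since $u$ is defined up to sign, we take $T$ to be even. Its Segal–Bargmann transform is

$$T^\sharp(x)=(2\pi\nu^2)^{-d/2}\int T(y)\,e^{-(y-x)^T(y-x)/(2\nu^2)}\,dy,\qquad x\in\mathbb C^d.$$

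Let $h=1/[4\log\{11(1+d\sigma^2)\}]$. Let $J(s)$ be the multiple of $\exp\{-\cosh(s/h)\}$ that integrates to one over $[-1/4,1/4]$. Define

$$\hat\theta_T=\operatorname{Re}\int_{-1/4}^{1/4}T^\sharp(e^s\tilde u)\,J(s)\,ds.\tag{3.2}$$

This statistic does not depend on the sign of $\hat u_1$.

**Theorem 3.2.** *Let $A=32M(\delta,p)$ and $\nu=A\sigma$, and let $G$ be as in Theorem 3.1. Under Assumptions $\mathcal A1$ and $\mathcal A2$,*

$$E\big[|\hat\theta_T-\theta|^2;G\big]\le A_0\sup_{1/2\le a\le2}E|T(au+\nu g)-\theta|^2\tag{3.3}$$

*for every even measurable $T$ and every $\theta\in\mathbb H$ for which the right side is finite. Here $A_0\ge1$ is an absolute constant.*

**Remark 3.2.** No regularity is required of $T$. The bound holds for each $u$ separately, so adaptivity of $T$ to the structure of $u$ is inherited. The transform is in general a $d$-dimensional integral, and we make no claim about its computational cost.

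### 3.3 Comparison of minimax accuracies

Let $\mathcal U=-\mathcal U$ be any set of unit vectors, and let $\theta:\mathcal U\to\mathbb H$ be any even function. Fix $\rho\in(0,1)$ and put $\sigma^2=\rho/n$.

Let $R_{\rm PCA}(p)$ be the infimum of the $r>0$ for which some, possibly randomized, estimator satisfies $P\{|\hat\theta-\theta(u)|>r\}\le p$ for *all* $\Sigma$ with $u\in\mathcal U$ and $\lambda_2/\lambda_1\le\rho$. Define $R_{\rm seq}(\nu,p)$ in the same way for model (1.1), over all $u\in\mathcal U$ and $a\in[1/2,2]$.

For this class, Assumptions $\mathcal A1$ and $\mathcal A2$ are implied by

$\mathcal A3$. $\quad n\ge2$, $\quad\rho\le1-\delta$, $\quad\dfrac{d\rho^2}{n(1-\rho)^2}\le1-\delta$, and $\quad\sqrt d\,\sigma^2\log(2+d\sigma^2)\le1/A$.

The third condition says that $1/\rho$ exceeds the threshold $1+\sqrt{d/n}$ by a margin. Given the third, the last holds whenever $n\ge A^2\log^2(2+d)$. For fixed $n\ge2$ and $\rho=d^{-\alpha}$ with $\alpha>1/2$, all four hold for large $d$.

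**Theorem 3.3.** *For $\delta\in(0,1)$ and $p\in(0,1/2)$, let $A=32M(\delta,p/2)$ and $q=p/(32A_0)$. Under Assumption $\mathcal A3$, for every $\mathcal U$ and $\theta$,*

$$R_{\rm seq}(\sigma/3,\,2p)\ \le\ R_{\rm PCA}(p)\ \le\ q^{-1/2}\,R_{\rm seq}(A\sigma,\,q).\tag{3.4}$$

*The left inequality holds without Assumption $\mathcal A3$.*

**Remark 3.3.** Taking $\theta(u)=uu^T$ covers estimation of the eigenvector under any sparsity, smoothness or shape constraint. Real-valued $\theta$ covers all functionals of $\pm u$. Taking $\theta$ with orthonormal values covers tests between sets of eigenvectors and exact variable selection. In each case, upper and lower bounds for (1.1) become bounds for PCA with unknown, correlated, heteroscedastic noise.

## 4 Consequences under the Growing Sample Size Framework

Polynomials can be estimated by plugging in $\tilde u$ directly.

**Proposition 4.1.** *Fix $k\ge2$ and $\delta$. Let $F(x)=\mathbf F(x,\dots,x)$, where $\mathbf F$ is a real symmetric $k$-linear form bounded by one on real unit vectors. If Assumption $\mathcal A1$ holds and $\eta\to0$, then*

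$$F(\tilde u)-F(u)=O_P\big\{(\rho_2/n)^{1/2}(1+\tau)^{(k-1)/2}\big\}.$$

**Remark 4.1.** When $n\to\infty$, the condition $\eta\to0$ is automatic. If $\tau$ is bounded, the error is $O_P(n^{-1/2})$ even though $\hat u_1$ may be inconsistent. For Gaussian data, this covers the first component of the multi-spike cone model in Theorem 5.1 of Shen et al. (2016).

The threshold in Assumption $\mathcal A3$ cannot be lowered. In model (1.1), for any orthogonal projection $\Pi$, Chebyshev's inequality shows that

$$\frac{|\Pi y|^2-\nu^2\operatorname{tr}\Pi}{|y|^2-\nu^2d}\quad\text{is uniformly consistent for }|\Pi u|^2\text{ whenever }d\nu^4\to0.\tag{4.1}$$

In the next result, (4.1) applies to $\nu=A\sigma$ for every fixed $A$.

**Proposition 4.2.** *Let $d/n\to\gamma_*\in(0,\infty)$ and $1<1/\rho<1+\sqrt{\gamma_*}$. There are projections $\Pi$ such that $|\Pi u|^2$ has no uniformly consistent estimator over $\{\Sigma:\lambda_2/\lambda_1\le\rho\}$.*

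## 5 Consequences under the HDLSS Framework

Now $n$ is fixed, $d\to\infty$, and $\lambda_1/\lambda_2\ge d^\alpha$. Write $u(l)$ for the $l$th coordinate of $u$. The $k$th moment of the standardized loadings $\sqrt d\,u(l)$ is

$$\mu_k(u)=d^{k/2-1}\sum_{l=1}^du(l)^k.$$

**Theorem 5.1.** *Fix $n\ge2$, $k\ge3$ and $\alpha>0$, and put $\varepsilon_d=d^{(k-1-k\alpha)/2}$. Consider all $\Sigma$ with $\lambda_1/\lambda_2\ge d^\alpha$ and $\max_l|u(l)|\le2/\sqrt d$.*

*(a) If $\alpha>1-1/k$, then $|\mu_k(\tilde u)|-|\mu_k(u)|=O_P(d^{-\alpha/2}+\varepsilon_d)$ uniformly.*

*(b) If $1-1/k\le\alpha<1$, no estimator of $|\mu_k(u)|$ has error $o_P(\varepsilon_d)$ uniformly.*

*In particular, uniformly consistent estimation is possible if and only if $\alpha>1-1/k$.*

**Remark 5.1.** The angle has one transition, at $\alpha=1$. What can be learned about $u$ has infinitely many, at $2/3,3/4,4/5,\dots$. All lie in the range where $\hat u_1$ can be asymptotically orthogonal to $u$.

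**Remark 5.2.** Theorem 3.3 also handles nonsmooth targets. Cai and Low (2011) showed that $d^{-1}\sum_l|m_l|$ can be estimated from $N(m,I_d)$ with mean squared error $O(1/\log d)$, uniformly in $m\in\mathbb R^d$. Estimating $a^2$ by $|y|^2-d\nu^2$, we see that the mean absolute loading $d^{-1/2}\sum_l|u(l)|$ is consistently estimable in (1.1) when $d\nu^2=o(\log d)$. By (3.4), two observations therefore suffice when $1/\rho\gg d/\log d$, with no other knowledge of $\Sigma$.

One observation does not suffice. For $\alpha>1/2$, the next result should be compared with (4.1).

**Proposition 5.1.** *Let $n=1$, $0<\alpha<1$ and $d$ be even. Then $\sum_{l\le d/2}u(l)^2$ has no uniformly consistent estimator over $\{\Sigma:\lambda_1/\lambda_2\ge d^\alpha\}$.*

## 6 Proofs of the Main Results

For an entire function $f$, write $\|f\|_\Omega^2=E|f(\zeta)|^2$ with $\zeta\sim CN(0,\Omega)$. Let $f=\sum_kf_k$ be its expansion into homogeneous polynomials, and let $\mathbf f_k$ be the symmetric coefficient tensor of $f_k$. Averaging over the phase of $\zeta$ and applying the Gaussian moment formula gives

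$$\|f\|_\Omega^2=\sum_k\|f_k\|_\Omega^2,\qquad \|f_k\|_\Omega^2=k!\,\big|(\Omega^{1/2})^{\otimes k}\mathbf f_k\big|^2,\tag{6.1}$$

where tensors carry the Euclidean norm. In particular, $\|f\|_\Omega$ is increasing in $\Omega$.

### 6.1 Proof of Theorem 3.1

We work with the dual matrix. Write

$$(n\lambda_1)^{-1/2}X=uz^T+Y.$$

Here $z\sim N(0,I_n/n)$, the columns of $Y$ are independent $N(0,C)$ vectors, $z$ and $Y$ are independent, and $u^TY=0$. Put $K=Y^TY$, $\kappa=\|K\|$ and $D=zz^T+K$. Let $\ell$ be the largest eigenvalue of $D$, with unit eigenvector $v$ satisfying $z^Tv\ge0$. By interlacing, the other eigenvalues of $D$ are at most $\kappa$.

Let $z'\sim N(0,I_n/n)$ be independent of $(z,Y)$. We may take the $\epsilon_j$ to be the coordinates of $\sqrt n\,z'$ along the other eigenvectors of $D$. With $^+$ denoting the pseudoinverse, (2.1) becomes

$$\tilde u=(z^Tc)\,u+Yc,\qquad c=\frac{|\omega|v+i\omega}{(z'^T\omega)^{1/2}},\qquad \omega=(\ell-D)^+z'.\tag{6.2}$$

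Since $v^T\omega=0$ and $z'^T\omega=\omega^T(\ell-D)\omega$, we have

$$c^Tc=0,\qquad \tilde u^T\tilde u=c^TDc=1,\qquad |c|^2\le2/(\ell-\kappa).\tag{6.3}$$

We need three lemmas, which are proved in Section 6.4.

**Lemma 6.1.** *For $\delta,p\in(0,1)$ there are $\gamma,\eta_0>0$ such that Assumption $\mathcal A1$ and $\eta\le\eta_0$ imply $P(\ell\ge\kappa+\gamma)\ge1-p/4$.*

**Lemma 6.2.** *Let $f_k$ be a scalar homogeneous polynomial of degree $k$ on $\mathbb C^d$. There is a homogeneous polynomial $P_k$ of degree $k$ on $\mathbb C^n$, with coefficient tensor $\mathbf P_k$ random only through $Y$, such that $P_k(x)=f_k(Yx)$ whenever $x^Tx=0$, and*

$$E|\mathbf P_k|^2=\binom{n+k-1}{k}\|f_k\|_C^2.$$

**Lemma 6.3.** *Fix $K$ and $0<\gamma<R$. With $B(s)=(s-K)^{-1}$, let*

$$x(s,\beta_1,\beta_2)=B(s)\big\{z+iz'+n^{-1/2}(\beta_1z+\beta_2B(s)z)\big\}.$$

*There is $M_1=M_1(\gamma,R)$ such that every homogeneous polynomial $P$ of degree $k\ge1$ satisfies*

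$$E\sup|P(x(s,\beta_1,\beta_2))|^2\le M_1^k\|P\|_{I/n}^2.$$

*The supremum is over $s\in[\kappa+\gamma,\kappa+R]$ and complex $\beta_1,\beta_2$ of modulus at most $R$.*

The proof of the theorem has three steps. All constants in it depend only on $\delta$ and $p$.

**Step 1: the form of $c$.** Work on the event $\ell\ge\kappa+\gamma$ and put $B=B(\ell)$. Both $B$ and $(\ell-D)^+$ have norm at most $1/\gamma$. The equation $(\ell-K)v=(z^Tv)z$ gives

$$v=Bz/|Bz|,\qquad z^TBz=1,\qquad |Bz|\ge1/|z|.$$

The equation $(\ell-D)\omega=z'-(v^Tz')v$ gives

$$\omega=Bz'+(z^T\omega)Bz-\frac{v^Tz'}{|Bz|}B^2z.\tag{6.4}$$

We claim that, after removing a further event of probability $p/4$, the four quantities

$$|z|^2,\qquad \sqrt n\,|v^Tz'|,\qquad \sqrt n\,|z^T\omega|,\qquad \sqrt n\,\big||Bz|^2-|Bz'|^2\big|$$

are bounded by a constant. The first has mean one, and bounding it also bounds $\ell-\kappa\le|z|^2$. Given $(z,Y)$, the second and third are absolute values of centered normal variables with variances at most $1$ and $|z|^2/\gamma^2$. For the fourth, apply Lemma 6.3 conditionally on $Y$ to $P(x)=x^Tx$. This polynomial has $\|P\|_{I/n}^2=2/n$ and $\operatorname{Re}P(x(\ell,0,0))=|Bz|^2-|Bz'|^2$. Markov's inequality proves the claim. Call the resulting event $G_0$.

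On $G_0$, $|Bz|$ is bounded above and below, and (6.4) shows that $\sqrt n\,\big||\omega|-|Bz|\big|$ is bounded. Consequently, for a constant $R>\gamma$, we have $\ell\le\kappa+R$ and

$$|\omega|v+i\omega=x(\ell,\beta_1,\beta_2),\qquad |\beta_1|,|\beta_2|\le R,\tag{6.5}$$

where

$$\beta_1=\sqrt n\,\big(|\omega|/|Bz|-1+iz^T\omega\big),\qquad \beta_2=-i\sqrt n\,v^Tz'/|Bz|.$$

There is also a constant $n_0$ such that $|\omega|$ is bounded below on $G_0$ when $n>n_0$. By (6.3), $c$ is then a bounded scalar multiple of (6.5).

**Step 2: homogeneous polynomials.** We show that, for all $k\ge1$,

$$E\big[|f_k(Yc)|^2;G_0\big]\le M_2^k\|f_k\|_C^2.\tag{6.6}$$

Since $c^Tc=0$, Lemma 6.2 gives $f_k(Yc)=P_k(c)$.

Suppose that $n\le n_0$ or $k\ge n$. Then $\binom{n+k-1}{k}\le\max(n_0,4)^k$. On $G_0$, the Cauchy–Schwarz inequality and (6.3) give $|P_k(c)|^2\le|\mathbf P_k|^2(2/\gamma)^k$, and (6.6) follows.

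Otherwise $n>n_0$ and $k<n$. By Step 1 and Lemma 6.3, applied conditionally on $Y$, the left side of (6.6) is at most $M_3^k\,E\|P_k\|_{I/n}^2$. By (6.1) and Lemma 6.2,

$$E\|P_k\|_{I/n}^2=\frac{n(n+1)\cdots(n+k-1)}{n^k}\|f_k\|_C^2\le2^k\|f_k\|_C^2.$$

This proves (6.6).

**Step 3: normalization and summation.** Put $\hat a=z^Tc$, so that $\operatorname{Re}\hat a\ge0$. For $f_2(x)=x^Tx$ we have $\|f_2\|_C^2=2\eta^2$, and (6.3) gives $1=\hat a^2+f_2(Yc)$. By (6.6), there is an event $G\subset G_0$ with $P(G)\ge1-p$ on which

$$|\hat a-1|\le|\hat a^2-1|\le M_4\eta.$$

Take $M\ge\max(1,M_4,8M_2,1/\eta_0)$. Then $|\hat a|\ge1/2$ on $G$, and we set $w=Yc/\hat a$.

By summing over an orthonormal basis of $\mathbb H$, it suffices to treat scalar $F$. Let $f=F(u+\cdot)-F(u)$. By (6.6) and the Minkowski and Cauchy–Schwarz inequalities,

$$E\big[|f(w)|^2;G\big]^{1/2}\le\sum_{k\ge1}(4M_2)^{k/2}\|f_k\|_C\le\Big\{\sum_{k\ge1}(8M_2)^k\|f_k\|_C^2\Big\}^{1/2}\le\|f\|_{MC}.$$

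This is (3.1). ∎

### 6.2 Proof of Theorem 3.2

Let $r^2$ be the supremum in (3.3). The first step transfers the risk of $T$ to $u+w$. The second removes the unknown complex factor $\hat a$.

**Step 1.** For $|s|\le1/2$, put $f(x)=T^\sharp(e^su+x)-\theta$. Then

$$f(x)=E\Big[\{T(e^su+\nu g)-\theta\}\exp\big(x^Tg/\nu-x^Tx/(2\nu^2)\big)\Big],$$

which is entire by the Cauchy–Schwarz inequality. The exponential generates the Hermite polynomials. This transform therefore sends the Hermite polynomial in $g$ with multi-index $\mathbf m$ to $(x/\nu)^{\mathbf m}$. Both families are orthogonal, with squared norms $\mathbf m!$. We obtain the Segal–Bargmann identity

$$\|f\|_{\nu^2I}^2=E|T(e^su+\nu g)-\theta|^2\le r^2.\tag{6.7}$$

For $t\in\mathbb C$ we also have

$$\|f(tu+\cdot)\|_{\nu^2I/2}^2\le2e^{2|t|^2/\nu^2}\|f\|_{\nu^2I}^2.\tag{6.8}$$

To see this, first increase the variance to $\nu^2$ in the directions orthogonal to $u$, using (6.1). In the direction $u$, the density of $t+CN(0,\nu^2/2)$ is at most $2e^{2|t|^2/\nu^2}$ times that of $CN(0,\nu^2)$.

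Assumption $\mathcal A2$ gives $\eta\le1/(2M)$. So (3.1) applies, and it implies $E[|f_*(w)|^2;G]\le2\|f_*\|_{MC}^2$ for every entire $f_*$.

Define $H(\xi)=T^\sharp(e^\xi(u+w))-\theta$. For $s=\operatorname{Re}\xi\in[-1/2,1/2]$, we have $H(\xi)=f(tu+e^\xi w)$, where $t=e^\xi-e^s$ satisfies $|t|\le2|\operatorname{Im}\xi|$. Also $|e^\xi|^2MC\preceq\nu^2I/2$. Hence (6.7) and (6.8) yield

$$E\big[|H(\xi)|^2;G\big]^{1/2}\le2r\exp\{4(\operatorname{Im}\xi)^2/\nu^2\},\qquad|\operatorname{Re}\xi|\le1/2.\tag{6.9}$$

**Step 2.** On $G$, let $\hat\xi=\log\hat a$. Since $\log\{11(1+x)\}\le4\log(2+x)$ for $x\ge0$, Assumption $\mathcal A2$ gives

$$|\hat\xi|\le2M\eta\le h\le1/8.$$

The normalizing integral of $J$ is at least $2he^{-\cosh1}\ge h/3$. For real $s$ and complex $|b|\le h$,

$$\operatorname{Re}\cosh\{(s-b)/h\}\ge\tfrac12e^{|s|/h-1}\cos1\ge e^{|s|/h}/11.$$

Therefore

$$|J(s-b)|\le3h^{-1}\exp(-e^{|s|/h}/11).\tag{6.10}$$

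Now $\hat\theta_T-\theta$ is the real part of $\int H(\xi)J(\xi-\hat\xi)\,d\xi$, taken from $-1/4+\hat\xi$ to $1/4+\hat\xi$. By Cauchy's theorem we may replace this path by the real segment $[-1/4,1/4]$ and the two short segments joining $\pm1/4$ to $\pm1/4+\hat\xi$.

The right side of (6.10) has integral at most an absolute constant. By (6.9), the real segment thus contributes at most an absolute multiple of $r$ to the $L^2$ norm on $G$.

Each short segment has length at most $h$, and on it $|J(\xi-\hat\xi)|\le3h^{-1}e^{-1-d\sigma^2}$, by (6.10) and the choice of $h$. By Cauchy's formula, $|H|$ there is at most twice its average over the circle of radius $4M\eta$ about $\pm1/4$. On that circle, $\eta^2\le d\sigma^4$ gives $4(\operatorname{Im}\xi)^2/\nu^2\le d\sigma^2$. By (6.9), each short segment contributes at most $12r/e$. This proves (3.3). ∎

### 6.3 Proof of Theorem 3.3

**The left inequality.** Let $y$ follow (1.1) with $\nu=\sigma/3$. Draw $s\sim N(0,I_n)$ conditioned on $|s|^2\le2n$, an event of probability at least $1/2$. Put $t=2|s|/\sqrt\rho$, so that $t^2\nu^2\le8/9$. With an independent standard normal vector $g'$ and $d\times n$ matrix $W$, form

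$$X=\big\{ty+(1-t^2\nu^2)^{1/2}g'\big\}\frac{s^T}{|s|}+W\Big(I-\frac{ss^T}{|s|^2}\Big).$$

Given $s$, this is $2a\rho^{-1/2}us^T$ plus a standard normal matrix. So $X$ has the law of a sample from $\Sigma=I+(4a^2/\rho)uu^T$, conditioned on an event of probability at least $1/2$. This $\Sigma$ has $\lambda_2/\lambda_1\le\rho$. An estimator with failure probability at most $p$ in the PCA problem therefore has failure probability at most $2p$ when applied to $X$.

**The right inequality.** Let $r>R_{\rm seq}(A\sigma,q)$, and let $T_0$ attain accuracy $r$ with failure probability at most $q$. The Gaussian kernel is positive definite. Hence there is a continuous map $\Phi$ from $\mathbb H$ to a separable Hilbert space with

$$\langle\Phi(x),\Phi(x')\rangle=\exp(-q|x-x'|^2/r^2).$$

Then $E|\Phi(T_0)-\Phi(\theta(u))|^2\le4q$. Average $\Phi(T_0)$ over its randomization and over $y\mapsto-y$. By convexity, this gives an even estimator $T$ with the same bound.

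Apply Theorem 3.2 with $p/2$ in place of $p$. We get $|\hat\theta_T-\Phi(\theta(u))|<1/2$ with probability at least $1-p/2-16A_0q=1-p$.

Let $\hat\theta$ be the first point of a fixed dense sequence in $\mathbb H$ with $|\Phi(\hat\theta)-\hat\theta_T|<1/2$, or $0$ if there is none. On the event just described, such a point exists and $|\Phi(\hat\theta)-\Phi(\theta(u))|<1$. This implies $|\hat\theta-\theta(u)|\le q^{-1/2}r$. ∎

### 6.4 Proofs of the Lemmas

#### 6.4.1 Proof of Lemma 6.1

A direct calculation gives

$$E\|K-\tau I\|_F^2=n(n+1)\eta^2.\tag{6.11}$$

Also $\ell-\kappa\ge|z|^2-2\|K-\tau I\|$. These two facts prove the lemma for $n$ in any bounded range, on taking $\gamma$ and then $\eta_0$ small.

It remains to find $\gamma_0=\gamma_0(\delta)$ such that $P(\ell\ge\kappa+\gamma_0)\to1$ along every sequence of models satisfying $\mathcal A1$ with $n\to\infty$. Below, sums run over $j\ge2$ with $\rho_j>0$, and we often use $\sum\rho_j^2\le n$. Define

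$$\psi(s)=s+\frac sn\sum\frac{\rho_j}{s-\rho_j}=s+\tau+\frac1n\sum\frac{\rho_j^2}{s-\rho_j}.$$

Put $s_0=1-\delta^2/4$, $s_1=1-\delta^2/6$, $s_2=1-\delta^2/12$, $\gamma_0=\delta^3/48$ and $x=\psi(s_1)$. For $s\ge s_0$ we have $s-\rho_j\ge(1-\rho_j)(1-\delta/4)$, so $\mathcal A1$ gives $\psi'(s)\ge\delta/2$. Hence

$$\psi(s_0)+2\gamma_0\le x\le\psi(s_2)-2\gamma_0,\qquad 0<x-\tau\le2.\tag{6.12}$$

**Step 1: the event $\mathcal E=\{\kappa\le x-\gamma_0\}$ has probability tending to one.** We use a comparison of Gordon (1985). Let $g_0,g,g'$ be independent standard normal vectors of dimensions $1,d,n$. For unit vectors $e\in\mathbb R^d$ and $e'\in\mathbb R^n$, set

$$U=e^TYe'+g_0|C^{1/2}e|,\qquad V=|C^{1/2}e|\,g'^Te'+g^TC^{1/2}e.$$

The two processes have equal variances, and each covariance of $U$ is at least the corresponding covariance of $V$. Slepian's inequality then says that $\max U$ is stochastically smaller than $\max V$. Restricting to $g_0\ge0$ gives $P(\|Y\|>t)\le2P(\max V>t)$.

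Since $s_0=e^TnCe+e^T(s_0-nC)e$, the Cauchy–Schwarz inequality gives

$$(\max V)^2\le s_0\big\{|g'|^2/n+g^TC(s_0-nC)^{-1}g\big\}.$$

The right side has mean $\psi(s_0)$ and variance at most $4/n$. By (6.12), $P(\mathcal E^c)\le8/(n\gamma_0^2)$.

**Step 2: $\ell>x$ with probability tending to one.** Let $\phi(t)=1/\max(x-t,\gamma_0)$. This function is nondecreasing, bounded by $\gamma_0^{-1}$, and $\gamma_0^{-2}$-Lipschitz.

Write $K=\sum y_jy_j^T$ with independent $y_j\sim N(0,\rho_jI/n)$, and put $K_j=K-y_jy_j^T$. Define

$$m=n^{-1}\operatorname{tr}\phi(K),\qquad m_j=n^{-1}\operatorname{tr}\phi(K_j),\qquad \bar m=Em.$$

Then $0\le m-m_j\le|y_j|^2/(n\gamma_0^2)$, so the Efron–Stein inequality gives $\operatorname{Var}m=O(1/n)$. Since $z$ is independent of $K$, it follows that $z^T\phi(K)z=\bar m+o_P(1)$.

On $\mathcal E$ we have $\phi(K)=(x-K)^{-1}$, and $z^T(x-K)^{-1}z>1$ implies $\ell>x$. It therefore suffices to show that $\bar m\ge1/s_2$ eventually. Suppose instead that $\bar m<1/s_2$ along a subsequence.

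Put $\Delta_j=y_j^T\{\phi(K)-\phi(K_j)\}y_j$ and $q_j=y_j^T\phi(K_j)y_j$. Since $Eq_j=\rho_jEm_j=\rho_j\bar m+O(\rho_j^2/n)$,

$$\frac1nE\operatorname{tr}\{(K-\tau)\phi(K)\}=\frac1n\sum E\Delta_j+O(1/n).\tag{6.13}$$

On $\mathcal E$, the normalized trace on the left equals $(x-\tau)m-1$. By (6.11) it has bounded second moment. The left side of (6.13) is thus $(x-\tau)\bar m-1+o(1)$.

A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm with the same constant. Hence $|\Delta_j|\le|y_j|^4/\gamma_0^2$, and $E[|\Delta_j|;\mathcal E^c]=o(\rho_j^2)$ uniformly in $j$.

On $\mathcal E$, the Sherman–Morrison formula gives $0\le q_j<1$ and $\Delta_j=q_j^2/(1-q_j)\ge0$. Moreover, $E(q_j/\rho_j-\bar m)^2=O(1/n)$ uniformly in $j$, and $\rho_j\bar m\le(1-\delta)/s_2<1$. Thus, uniformly in $j$,

$$E\Delta_j\ge\frac{\rho_j^2\bar m^2}{1-\rho_j\bar m}-o(\rho_j^2).$$

Substituting in (6.13) yields

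$$(x-\tau)\bar m-1\ge\frac1n\sum\frac{\rho_j^2\bar m^2}{1-\rho_j\bar m}-o(1).$$

By (6.12), this forces $\bar m\ge1/2-o(1)$. Dividing by $\bar m$ gives $x\ge\psi(1/\bar m)-o(1)\ge\psi(s_2)-o(1)$, which contradicts (6.12).

Steps 1 and 2 together give $P(\ell\ge\kappa+\gamma_0)\to1$. ∎

#### 6.4.2 Proof of Lemma 6.2

Define

$$P_k(x)=E_g\,f_k\big(Yx+i(x^Tx)^{1/2}C^{1/2}g\big).$$

Odd powers of the square root vanish on averaging over $g$. So $P_k$ is a homogeneous polynomial of degree $k$, and it equals $f_k(Yx)$ when $x^Tx=0$.

The same operation sends $e^{t^Tx}$ to $\Psi_t(x)=\exp\{t^TYx-(x^Tx)(t^TCt)/2\}$. For real $t,t'$,

$$E\,\Psi_t(x)\overline{\Psi_{t'}(x)}=\exp(|x|^2\,t^TCt').$$

Compare the terms of degree $k$ in $t$ and in $t'$. Powers of linear forms span the homogeneous polynomials, so (6.1) gives $E|P_k(x)|^2=|x|^{2k}\|f_k\|_C^2$. Integrating over $x\sim CN(0,I_n)$ yields

$$k!\,E|\mathbf P_k|^2=n(n+1)\cdots(n+k-1)\|f_k\|_C^2.\qquad∎$$

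#### 6.4.3 Proof of Lemma 6.3

First fix complex parameters in the polydisc

$$|s-\kappa-R|\le R-\gamma/2,\qquad|\beta_1|\le2R,\qquad|\beta_2|\le2R.$$

Then $B=B(s)$ is complex symmetric with $\|B\|\le2/\gamma$. The vector $x$ is centered Gaussian, and

$$Exx^T=n^{-1}B^2\big\{(I+n^{-1/2}(\beta_1I+\beta_2B))^2-I\big\}.$$

This $n\times n$ matrix has operator norm $O(n^{-3/2})$. So for some $M'=M'(\gamma,R)$,

$$\|Exx^T\|_F\le M'/n,\qquad \|Exx^*\|\le M'/n.$$

Expand $E\,P(x)\overline{P(x)}$ by the Gaussian moment formula. A pairing with $j$ pairs inside $P(x)$ also has $j$ pairs inside $\overline{P(x)}$, and $k-2j$ pairs across. Contracting with $Exx^T$ multiplies the norm of a tensor by at most $\|Exx^T\|_F$. Each pair across contributes a factor of at most $\|Exx^*\|$. Every pairing therefore contributes at most $(M'/n)^k|\mathbf P|^2$.

The number of pairings with a given $j$ is

$$\Big\{\frac{k!}{(k-2j)!\,j!\,2^j}\Big\}^2(k-2j)!\le k!\binom{k}{2j}.$$

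Summing over $j$ and using (6.1), we obtain $E|P(x)|^2\le(2M')^k\|P\|_{I/n}^2$.

Finally, $P(x(s,\beta_1,\beta_2))$ is holomorphic on the polydisc. By Cauchy's formula, the supremum in the lemma is at most $(8R/\gamma)^2$ times the average of $|P(x)|^2$ over the product of the three boundary circles. Since $k\ge1$, this factor can be absorbed into $M_1^k$. ∎

## 7 Proofs for the Growing Sample Size and HDLSS Results

### 7.1 Proof of Proposition 4.1

By homogeneity, on $G$,

$$F(\tilde u)-F(u)=\hat a^k\{F(u+w)-F(u)\}+(\hat a^k-1)F(u).\tag{7.1}$$

The last term is $O(\eta)$, and $\eta^2\le\tau\rho_2/n$.

For the first term, (6.1) implies $\|f-f(0)\|_\Omega^2\le\|\Omega\|\,\|\nabla f\|_\Omega^2$. Splitting each argument of $\mathbf F$ into real and imaginary parts shows that $|\nabla F(x)|\le k2^{k/2}|x|^{k-1}$ on $\mathbb C^d$. For $\zeta\sim CN(0,MC)$ we have $E|u+\zeta|^{2k-2}=O\{(1+\tau)^{k-1}\}$. The right side of (3.1) is thus $O\{(\rho_2/n)(1+\tau)^{k-1}\}$. Since $p$ is arbitrary, the result follows. ∎

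### 7.2 Proof of Proposition 4.2

We use the following result of Onatski, Moreira and Hallin (2013). If $d/n\to\gamma_*$ and $0<\lambda<\sqrt{\gamma_*}$, then the joint laws of the sample eigenvalues under $\Sigma=I$ and $\Sigma=I+\lambda uu^T$ are mutually contiguous. When $u$ is uniformly distributed, the likelihood ratio of the data depends only on these eigenvalues, so the laws of the data are mutually contiguous too.

Take $\lambda=1/\rho-1$, and choose $b\in(0,1)$ with $\lambda<\sqrt{(1-b)\gamma_*}$. Let $\Pi$ project onto the last $\lfloor bd\rfloor$ coordinates. Draw $u$ uniformly, either from the whole unit sphere or from the unit sphere of $\ker\Pi$. Both resulting laws are mutually contiguous with the law under $\Sigma=I$, and hence with each other. But $|\Pi u|^2$ tends to $b$ under the first and equals $0$ under the second. A uniformly consistent estimator would separate them, which is impossible. ∎

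### 7.3 Proof of Theorem 5.1

Put $\sigma^2=d^{-\alpha}/n$.

**(a)** Since $\alpha>1/2$, Assumption $\mathcal A1$ holds with $\delta=1/2$ for large $d$, and $\eta^2\le d\sigma^4\to0$. As $C\preceq\sigma^2I$, the right side of (3.1) for $F=\mu_k$ is at most

$$d^{k-2}\sum_{l=1}^d\sum_{j=1}^k\binom kj^2j!\,u(l)^{2(k-j)}(M\sigma^2)^j=O\Big\{d^{-1}\sum_{j=1}^k(d\sigma^2)^j\Big\}=O(d^{-\alpha}+\varepsilon_d^2).$$

The term with $j=2$ also bounds $\eta^2$. Since $|\mu_k(u)|\le2^k$, the claim follows from (7.1).

**(b)** By the left inequality of (3.4), it suffices to prove the lower bound in model (1.1) with $\nu=\sigma/3$. We match moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Let $L_k$ be the Legendre polynomial of degree $k$. For $\beta\in[0,1]$, let $s_1,\dots,s_d$ be independent with density $\{1+\beta L_k(s/\sqrt3)\}/(2\sqrt3)$ on $[-\sqrt3,\sqrt3]$. The moments of order below $k$ do not depend on $\beta$, so the variance is one. The $k$th moment is $m_k+\beta m_k'$, with $m_k\ge0$ and $m_k'>0$.

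Set $au=(s_1,\dots,s_d)^T/\sqrt d$ with $a>0$ and $|u|=1$. With probability tending to one, $a\in[0.9,1.1]$ and hence $\max_l|u(l)|\le2/\sqrt d$. Moreover,

$$\mu_k(u)=m_k+\beta m_k'+O_P(d^{-1/2}).\tag{7.2}$$

The coordinates of $y/\nu$ are independent copies of $ts_1+g_1$, where $t^2=9nd^{\alpha-1}\to0$. Let $p_\beta$ be their density relative to $N(0,1)$. Jensen's inequality gives $p_0\ge e^{-t^2/2}$. Expanding $p_\beta-p_0$ in Hermite polynomials gives

$$\chi^2(p_\beta,p_0)\le e^{t^2/2}\beta^2\sum_{j\ge k}\frac{(3t^2)^j}{j!}=O(\beta^2t^{2k}).$$

Take $\beta=\beta_0\varepsilon_d$, so that $d\,\chi^2(p_\beta,p_0)=O(\beta_0^2)$. For a small constant $\beta_0$, the laws of $y$ under $\beta$ and under $0$ are within $1/2$ in total variation. Since $\alpha<1$, we have $\varepsilon_d\sqrt d\to\infty$. By (7.2), an estimator with error $o_P(\varepsilon_d)$ would separate the two laws, which is impossible.

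At $\alpha=1-1/k$ we have $\varepsilon_d=1$, and the class only grows as $\alpha$ decreases. This gives the final assertion. ∎

### 7.4 Proof of Proposition 5.1

Split the coordinates into two halves. Let $\log s_1$ and $\log s_2$ be independent and uniform on $[0,\log2]$, and let $v$ be uniform on the unit sphere of $\mathbb R^{d/2}$. Under hypothesis $j\in\{1,2\}$, let $\Sigma$ be block diagonal, with block $j$ equal to $s_j^2(I+4d^\alpha vv^T)$ and the other block equal to $s_{3-j}^2I$. Then $\lambda_1/\lambda_2\ge d^\alpha$. The target equals $1$ under the first hypothesis and $0$ under the second.

Under both, the two halves of $X_1$ have uniform directions, independent of each other and of their lengths. Since $\alpha<1$, the pair of log-lengths, centered by $\frac12\log(d/2)$, equals $(\log s_1,\log s_2)$ plus an independent $o_P(1)$ vector. The total variation distance between the two laws of $X_1$ therefore tends to zero, and no estimator is uniformly consistent. ∎
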